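\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nz}[1]{\lVert #1\rVert_\zeta}

\title{\LARGE \bf A Square-Root Barrier for A Priori Error Bounds\\ in Reduced Order Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced order model predictive control (ROMPC) can guarantee constraint satisfaction by tightening constraints with an error bound computed offline. Lorenzetti and Pavone obtain such a bound from linear programs whose length grows with the settling time of the error dynamics. We determine how much accuracy must be given up to avoid this cost. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method can always return a valid bound within a factor $n^{1/2-\alpha}$ of theirs, where $n$ is the reduced dimension and $\alpha>0$ is fixed. This holds for stable, disturbance-free, single-input single-output plants with interval constraints, even if the method may redesign the feedback gains. The plants in the proof are very lightly damped, and their reduced models are within a factor three of optimal in $\mathcal{H}_\infty$. The exponent is sharp. For centered box constraints, no disturbances, and a fixed number of inputs and outputs, a randomized polynomial-time method approximates the worst-case steady-state error within $\sqrt{n}$ times a factor logarithmic in $n$ and the time constants, whatever the full order dimension.
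\end{abstract}

\section{Introduction}
A predictive controller for a high-dimensional plant usually has to plan with a reduced order model (ROM). The full order model (FOM) then deviates from the plan, and the constraints must be tightened to leave room for the deviation. A loose bound on the deviation wastes part of the operating range, and a very loose one leaves no feasible plan at all.

Lorenzetti and Pavone \cite{LP} bound the deviation by maximizing it over ROM trajectories that respect both the input and the output constraints. The resulting linear programs contain no full order variables. They do span a horizon $\tau$ that must exceed the settling time of the error dynamics; their heat flow example uses $\tau=2500$ for a ROM with $21$ states. In general $\tau$ can be exponential in the length of the problem data. Lyapunov equations and matrix inequalities of fixed size have no such horizon, so it is natural to ask whether some method of that kind could be as accurate as the linear programs.

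We show that, under a standard complexity assumption, no efficient method can be. The unavoidable loss is essentially the square root of the ROM dimension.

{\em Related Work:} Linear programming bounds for ROMPC were introduced in \cite{KF,LLSP}, freed from the full order dynamics in \cite{LP}, and developed further in \cite{LMFP}. A second line of work propagates a trajectory-dependent bound online \cite{Loehning,KSZ,Pabon}. These papers construct bounds and compare them on examples. We know of no earlier limit on the accuracy of all efficient \textit{a priori} methods.

The closest complexity result is due to Li and Zhou \cite{LZ}. They prove that $1/2$ is the optimal exponent for efficiently bounding the transient peak $\sup_k\lVert A^k\rVert_2$ of a stable matrix. In \cite{LP} such a peak enters only a remainder term that vanishes as $\tau$ grows. Our result concerns the term that persists, and in our plants the transient peak equals one. Verifying control invariance of a polytope is also known to be hard \cite{VH}.

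The proofs borrow several ideas. Boolean assignments were encoded in roots of unity and in time indices in \cite{Plaisted,BP}. Square-root gaps for sums of characters, and random sampling as a way to reach them, go back to \cite{HV}. Rank gaps for moment matrices come from \cite{KS,GRT}; we include a short proof of the variant that we need. The matching algorithm uses a Hankel operator estimate in the style of \cite{BD}, with a weighted Cauchy--Schwarz step that also appears in \cite[App.~C]{LZ}.

{\em Statement of Contributions:} We construct ROMPC problems for which it is NP-hard, under randomized reductions, to distinguish two cases. In the first, the method of \cite{LP} gives up at most a fraction $n^{-1/2+\alpha}$ of the output range. In the second, every valid bound for the same gains empties the tightened set, and no choice of gains brings both the input and the output tightening below $n^{-\alpha}$. The main new step converts a rank gap into a gap for the \emph{dual} of the peak norm of a sum of sinusoids, which is the quantity that the linear program evaluates. We then show that the exponent $1/2$ is attained for box constraints, up to logarithmic factors.

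{\em Organization:} Section \ref{sec:prob} describes the setting and Section \ref{sec:tight} defines the bounds being compared. Section \ref{sec:lower} proves the lower bound and Section \ref{sec:upper} gives the matching algorithm. Section \ref{sec:disc} discusses their scope.

\section{Problem Formulation}\label{sec:prob}
We use the setting of \cite{LP} with box constraints and without disturbances. A lower bound for this case also applies to the general one.

\subsection{Full and Reduced Order Models}
The plant has state $x^f\in\mathbb{R}^{n^f}$ and dynamics
\begin{equation*}
x^f_{k+1}=A^fx^f_k+B^fu_k,\quad y_k=C^fx^f_k,\quad z_k=H^fx^f_k,
\end{equation*}
with constraints $u\in\mathcal{U}=[-1,1]^m$ and $z\in\mathcal{Z}=[-1,1]^o$. Any centered box can be scaled to this form. Given $V,W\in\mathbb{R}^{n^f\times n}$ with $W^\top V=I$, the ROM is
\begin{equation*}
\bar{x}_{k+1}=A\bar{x}_k+B\bar{u}_k,\quad \bar{z}_k=H\bar{x}_k,
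\end{equation*}
where $A=W^\top A^fV$, $B=W^\top B^f$, $C=C^fV$, and $H=H^fV$. A ROM trajectory is \emph{admissible} at time $k$ if $\bar u_k\in\mathcal{U}$ and $\bar z_k\in\mathcal{Z}$.

\begin{ass}\label{ass:min}
$(A,B)$ is controllable, and $(A,C)$ and $(A,H)$ are observable.
\end{ass}

\subsection{Controller and Error Dynamics}
The plant follows a planned ROM trajectory under the law
\begin{align*}
u_k&=\bar u_k+K(\hat x_k-\bar x_k),\\
\hat x_{k+1}&=A\hat x_k+Bu_k+L(y_k-C\hat x_k).
\end{align*}
With $r=(\bar x,\bar u)$ and $P_\perp=I-VW^\top$, the error $\epsilon=(x^f-V\bar x,\ \hat x-\bar x)$ obeys $\epsilon_{k+1}=A_\epsilon\epsilon_k+B_\epsilon r_k$, where
\begin{align*}
A_\epsilon&=\begin{bmatrix}A^f&B^fK\\ LC^f&A+BK-LC\end{bmatrix},\\
B_\epsilon&=\begin{bmatrix}P_\perp A^fV&P_\perp B^f\\0&0\end{bmatrix}.
\end{align*}

\begin{ass}\label{ass:stab}
The gains are \emph{stabilizing}: the spectral radius satisfies $\rho(A_\epsilon)<1$.
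\end{ass}

\subsection{Computational Model}
All data are rational and written in binary. The hypothesis $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that NP-complete problems have no randomized polynomial-time algorithms.

Let $F$ be the LQR gain of the ROM for the stage cost $\lVert\bar u\rVert_2^2+\lVert\bar z\rVert_2^2$, and let $P$ be the associated Riccati solution. We measure the time constants of a problem by
\begin{equation*}
\mathcal{T}=\max\Big\{3,\ \frac{1}{1-\rho(A_\epsilon)},\ \frac{1}{1-\rho(A+BF)}\Big\}.
\end{equation*}

\section{Valid Error Bounds}\label{sec:tight}
Each component of $\pm(z-\bar z)$ and $\pm(u-\bar u)$ has the form $\theta^\top\epsilon$. Fix a startup time, a later takeover time, and a bound $\eta$ on the norm of the startup error. We call $\Delta$ \emph{valid} for $\theta$ if $\theta^\top\epsilon_k\le\Delta$ from takeover onward, whenever the ROM trajectory is admissible from startup onward. This is the property established in \cite{LP}. The corresponding constraint level is then lowered from $1$ to $1-\Delta$.

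Define the worst-case steady-state error
\begin{equation}\label{eq:star}
\Delta^\star(\theta)=\sup\ \sum_{j\ge0}\theta^\top A_\epsilon^jB_\epsilon r_{-1-j},
\end{equation}
where the supremum is over ROM trajectories admissible at all $k\in\mathbb{Z}$. Observability bounds their states, so \eqref{eq:star} is finite.

\begin{lem}\label{lem:valid}
Every valid bound is at least $\Delta^\star(\theta)$.
\end{lem}
\begin{proof}
Delay a trajectory in \eqref{eq:star} by $k$ steps and start with zero error. By Assumption \ref{ass:stab}, $\theta^\top\epsilon_k$ tends to the sum in \eqref{eq:star} as $k\to\infty$.
\end{proof}

With the identity as weighting matrix, the valid bound of \cite{LP} is $\Delta^\tau(\theta)=\Delta^{(1)}(\theta)+\Delta^{(2)}(\theta)$, where
\begin{align}
\Delta^{(1)}(\theta)&=\lVert\theta\rVert_2\,M\Big(\gamma^{2\tau}\eta+\frac{\gamma^\tau C_r}{1-\gamma}\Big),\label{eq:d1}\\
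\Delta^{(2)}(\theta)&=\max\ \sum_{j=0}^{\tau-1}\theta^\top A_\epsilon^{\tau-1-j}B_\epsilon r_j.\label{eq:d2}
\end{align}
Here $\lVert A_\epsilon^j\rVert_2\le M\gamma^j$, and $C_r$ is the maximum of $\lVert B_\epsilon r\rVert_2$ over $\bar{\mathcal{X}}\times\mathcal{U}$ for a precomputed box $\bar{\mathcal{X}}$. The maximum in \eqref{eq:d2} is over ROM trajectories that are admissible and lie in $\bar{\mathcal{X}}$ for $-\tau\le k<\tau$. Our estimates do not depend on this box.

When $m=o=1$, the two signs of $\theta$ give the same $\Delta^\star$. We use subscripts $z$ and $u$ for the output and input bounds, taking the larger value over the two signs.

\section{Lower Bound}\label{sec:lower}
The construction has three stages. A Boolean formula becomes a family of quadratic forms, the forms become a list of frequencies and phases, and the list becomes a plant with two resonators at each frequency.

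We start from the NP-complete problem positive 1-in-3 SAT \cite{GJ}. It asks whether a list of clauses $X_a+X_b+X_c-1$ has a common zero in $\{0,1\}^v$. Fix $\alpha\in(0,1/2)$ and a positive integer $R$ with $2^R\ge(2R+3)/\alpha$. Choose a prime $p$ with $v<p\le2v$ and set
\begin{equation}\label{eq:N}
N=p^{2^R},\quad\text{so that}\quad p^{2R+3}\le N^\alpha.
\end{equation}
Since $R$ is constant, $N$ is polynomial in $v$. We assume throughout that $v$ is large in terms of $R$, adding unused variables if needed.

\subsection{Quadratic Forms}
\begin{prop}\label{prop:rank}
In polynomial time one can construct quadratic forms $Q_0,\dots,Q_t$ on $\F_p^D$, with $t+D\le2p^{2R}$, such that:
\begin{enumerate}
\item if the formula is satisfiable, some form $Q_0-\sum_{i\ge1}y_iQ_i$ with $y\in\F_p^t$ is the square of a linear form;
\item otherwise, every such form has rank at least $2^R$.
\end{enumerate}
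\end{prop}
\begin{proof}
Let $\mathcal{P}_i$ be the polynomials of degree at most $i$ over $\F_p$, modulo the relations $X_a^2=X_a$. Its dimension is at most $p^i$. Call a linear functional $\ell$ on $\mathcal{P}_{2i}$ \emph{consistent} if $\ell(cf)=0$ for all clauses $c$ and all $f\in\mathcal{P}_{2i-1}$. For $i=0$ there is no condition.

Suppose the formula is unsatisfiable. We claim that if $\ell$ is consistent and $\ell(1)\ne0$, then the bilinear form $\ell(fg)$ on $\mathcal{P}_i$ has rank at least $2^i$. This is clear for $i=0$. For $i\ge1$, scale so that $\ell(1)=1$. The vector $(\ell(X_a))_a$ is a common zero of the clauses modulo $p$. Since $p>3$, it cannot be Boolean, so $\ell(X_a)\notin\{0,1\}$ for some $a$.

Put $h_1=X_a$, $h_2=1-X_a$, and $\ell^{(b)}(f)=\ell(h_bf)$. Both $\ell^{(b)}$ are consistent on $\mathcal{P}_{2i-2}$ and nonzero at $1$. For $f_b,g_b\in\mathcal{P}_{i-1}$,
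\begin{multline*}
\ell\big((h_1f_1+h_2f_2)(h_1g_1+h_2g_2)\big)\\=\ell^{(1)}(f_1g_1)+\ell^{(2)}(f_2g_2).
\end{multline*}
By induction the right side has rank at least $2\cdot2^{i-1}$. A linear substitution cannot increase rank, which proves the claim.

Now take any formula. Use Gaussian elimination to find a consistent $\ell_0$ on $\mathcal{P}_{2R}$ with $\ell_0(1)=1$, and a basis $\ell_1,\dots,\ell_t$ of the consistent functionals that vanish at $1$. Set $Q_i(s)=\ell_i(s^2)$ for $s\in\mathcal{P}_R\cong\F_p^D$. The claim gives 2). Evaluation at a satisfying assignment $X$ is consistent and gives the form $s(X)^2$, which proves 1). If no $\ell_0$ exists, the formula is unsatisfiable, and we output $t=0$ and a sum of $D=2^R$ squares.
\end{proof}

\subsection{Frequencies and Phases}
Write $\ee(x)=\exp(2\pi\mathrm{i}x)$ and let $x^*$ denote the entrywise conjugate. Put
\begin{equation*}
d=t+D,\quad \beta=N^6,\quad T=\beta^d,\quad \kappa=\lceil\sqrt{\ln T}\,\rceil.
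\end{equation*}
Then $\ln T\le p^{2R+1}$ and $\kappa\le p^{R+1}$. For $s\in\F_p^D$, regard $a(s)=(Q_1(s),\dots,Q_t(s),s)$ as an integer vector in $\{0,\dots,p-1\}^d$.

Independently for $j=1,\dots,N$, draw $s_j\in\F_p^D$ and $w_j\in\{0,\dots,N^3-1\}^d$ uniformly, and define
\begin{align*}
b_j&=a(s_j)+pw_j,& \xi_j&=\textstyle\sum_{i=1}^d b_{j,i}\beta^{i-1},\\
\zeta_j&=\ee\big((4\xi_j+1)/(4T)\big),& \phi_j&=\ee\big(Q_0(s_j)/p\big).
\end{align*}
The entries of $b_j$ are the base-$\beta$ digits of $\xi_j<T$. Hence the $\zeta_j$ are distinct with probability at least $1-1/N$, and the statements below refer to this event.

Let $Z=\operatorname{diag}(\zeta_j)$ and define a norm on $\mathbb{C}^N$ by
\begin{equation*}
\nz{x}=\max_{k\in\mathbb{Z}}\lvert\one^\top Z^kx\rvert=\max_{0\le k<T}\Big\lvert\sum_jx_j\,\ee(\xi_jk/T)\Big\rvert.
\end{equation*}
The matrix $Z$ is an isometry of this norm, and Parseval's identity gives
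\begin{equation}\label{eq:norms}
\lVert x\rVert_2\le\nz{x}\le\lVert x\rVert_1\le\sqrt N\lVert x\rVert_2.
\end{equation}
The $T$-th power of every $\zeta_j$ is $\mathrm{i}$, so a time shift exchanges real and imaginary parts up to sign. Therefore
\begin{equation}\label{eq:real}
\nz{x}\le\sqrt2\max_{0\le k<4T}\lvert\re\one^\top Z^kx\rvert.
\end{equation}
For the same reason, the $2N$ numbers $\zeta_j,\zeta_j^*$ are distinct $4T$-th roots of unity. They are thus at least $1/T$ apart.

\begin{prop}\label{prop:freq}
If the formula is satisfiable, then $\lvert\phi^\top x\rvert\le2\sqrt p\,\nz{x}$ for all $x\in\mathbb{C}^N$. Otherwise, $\nz{\phi^*}\le4\kappa\sqrt N$ except on an event of probability at most $4/T$.
\end{prop}
\begin{proof}
Suppose first that $Q_0=\sum_{i\ge1}y_iQ_i+l^2$ with $l$ linear. The Fourier coefficients $c_h$ of the function $x\mapsto\ee(x^2/p)$ on $\F_p$ are Gauss sums of modulus $p^{-1/2}$. Expanding $\ee(l(s_j)^2/p)$ gives
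\begin{equation}\label{eq:gauss}
\phi_j=\sum_{h\in\F_p}c_h\,\ee(b_j^\top y^h/p),\qquad\sum_h\lvert c_h\rvert=\sqrt p,
\end{equation}
with vectors $y^h\in\{0,\dots,p-1\}^d$ that do not depend on $j$.

Each such vector $y$ is realized, almost exactly, by a time instant. Since $p$ divides $\beta$, the number $k=(T/p)\sum_iy_i\beta^{1-i}$ is an integer, and $\beta^{i-1}k/T$ is within $2/\beta$ of $y_i/p$ modulo $1$. Hence
\begin{equation*}
\lvert\ee(\xi_jk/T)-\ee(b_j^\top y/p)\rvert\le4\pi dpN^3/\beta\le1/N.
\end{equation*}
By \eqref{eq:norms}, $\lvert\sum_jx_j\ee(b_j^\top y/p)\rvert\le2\nz{x}$. Summing according to \eqref{eq:gauss} proves the first statement.

Now suppose the formula is unsatisfiable. Fix $k$ and write $p\beta^{i-1}k/T=y_i+\delta_i$ with $y_i\in\mathbb{Z}$ and $\lvert\delta_i\rvert\le1/2$. The independent variables $Y_j=\phi_j^*\ee(\xi_jk/T)$ have mean
\begin{equation*}
\mathbb{E}Y_j=\psi\ \mathbb{E}_s\,\ee\Big(\frac{a(s)^\top(y+\delta)-Q_0(s)}{p}\Big),
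\end{equation*}
where $\psi=\prod_i\mathbb{E}\,\ee(w_{j,i}\delta_i)$. Summing a geometric series shows that $\lvert\psi\delta_i\rvert\le1/(2N^3)$ for each $i$. Deleting $\delta$ inside $\mathbb{E}_s$ therefore changes the mean by at most $\pi d/N^3$.

What remains inside $\mathbb{E}_s$ is a quadratic phase over $\F_p$ of rank at least $2^R$. After diagonalization its mean is a product of one-variable sums, at least $2^R$ of which have modulus $p^{-1/2}$. Thus
\begin{equation*}
\lvert\mathbb{E}Y_j\rvert\le N^{-1/2}+\pi d/N^3\le2N^{-1/2}.
\end{equation*}
By Hoeffding's inequality for the real and imaginary parts, $\sum_jY_j$ deviates from its mean by more than $3\sqrt{N\ln T}$ with probability at most $4T^{-9/4}$. A union bound over $0\le k<T$ finishes the proof.
\end{proof}

The expansion \eqref{eq:gauss} is the key step. It reproduces all $N$ phases by a short combination of time instants. Mere correlation with a single instant would not bound $\phi^\top x$ on the whole unit ball.

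\subsection{The Plant}
Set
\begin{equation*}
\mu=\frac{1}{N^3T},\qquad\sigma=\frac{20\kappa}{\sqrt N},\qquad\tau=\mu^{-3}.
\end{equation*}
Note that $\sigma\to0$ as $v\to\infty$. Compute complex numbers with rational parts of polynomial bit length such that
\begin{gather*}
\lvert\lambda_j-(1-\mu)\zeta_j\rvert\le\mu^3,\quad\lvert\lambda'_j-(1-\mu^2)\zeta_j\rvert\le\mu^3,\\
\lvert f_j-\phi_j\rvert\le1/N.
\end{gather*}
With $\Lambda=\operatorname{diag}(\lambda_j)$ and $\Lambda'=\operatorname{diag}(\lambda'_j)$, the FOM is
\begin{equation}\label{eq:plant}
\begin{split}
x_{k+1}&=\Lambda x_k+2\mu\one u_k,\\
x'_{k+1}&=\Lambda'x'_k+2\mu^2\one u_k,\\
y_k=z_k&=\re(\one^\top x_k+\sigma f^\top x'_k).
\end{split}
\end{equation}
The input is real, and we identify $\mathbb{C}^N$ with $\mathbb{R}^{2N}$. The ROM is the modal truncation that deletes $x'$. Thus $n=2N$, $n^f=2n$, and $A^f$ is normal and Schur stable.

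The next two propositions show that the constraints confine both groups of modes to a ball of the norm $\nz{\cdot}$, and that a smaller ball can essentially be reached.

\begin{prop}\label{prop:in}
Suppose that $\lvert u_k\rvert\le1$ and $\lvert\re\one^\top x_k\rvert\le1$ for $-4T\le k<\tau$, and that $x'_0=0$. Then $\nz{x'_\tau}\le5$.
\end{prop}
\begin{proof}
Consider $4T$ consecutive constrained times, starting at $k_1$, and let $w=x_{k_1}$. Since $\lvert\lambda_j^k-\zeta_j^k\rvert\le2\mu k$, for $0\le k\le4T$ we have
\begin{equation*}
\lVert x_{k_1+k}-Z^kw\rVert_1\le8\mu TN(\nz{w}+1)=\frac{8(\nz{w}+1)}{N^2}.
\end{equation*}
By \eqref{eq:real}, $\nz{w}\le\sqrt2\,(1+8N^{-2}(\nz{w}+1))$, so $\nz{w}\le3/2$. The same estimate then gives $\nz{x_{k_1+k}}\le2$. Hence $\nz{x_k}\le2$ for all $0\le k\le\tau$.

The variable $\chi=x'-\mu x$ has no direct input:
\begin{equation*}
\chi_{k+1}=\Lambda'\chi_k+\mu(\Lambda'-\Lambda)x_k.
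\end{equation*}
By \eqref{eq:norms}, a diagonal matrix with entries of modulus at most $\mu^3$ has induced norm at most $\sqrt N\mu^3\le\mu^2/2$. Since $Z$ is an isometry,
\begin{equation*}
\nz{\Lambda'}\le1-\mu^2/2,\qquad\nz{\Lambda'-\Lambda}\le\mu.
\end{equation*}
Thus $\nz{\chi_{k+1}}\le(1-\mu^2/2)\nz{\chi_k}+2\mu^2$. Starting from $\nz{\chi_0}\le2\mu$, induction gives $\nz{\chi_\tau}\le4$, and the result follows.
\end{proof}

\begin{prop}\label{prop:out}
For $c\in\mathbb{C}^N$, the unique bounded two-sided response of \eqref{eq:plant} to $u_k=\re\one^\top Z^{k+1}c$ satisfies
\begin{equation*}
\lVert x_k-Z^kc\rVert_1\le\tfrac4N\nz{c},\quad\lVert x'_k-Z^kc\rVert_1\le\tfrac4N\nz{c}.
\end{equation*}
\end{prop}
\begin{proof}
The $j$-th entry of $x_k$ is
\begin{equation*}
\sum_l\frac{\mu\zeta_l}{\zeta_l-\lambda_j}\,c_l\zeta_l^k+\sum_l\frac{\mu\zeta_l^*}{\zeta_l^*-\lambda_j}\,(c_l\zeta_l^k)^*.
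\end{equation*}
The fraction with $l=j$ in the first sum is within $2\mu$ of $1$. All other denominators have modulus at least $1/(2T)$, so those fractions are at most $2\mu T$ in modulus. Summing over the $2N$ terms and $N$ entries gives $4N^2\mu T\lVert c\rVert_\infty\le\frac4N\nz{c}$. The same estimates hold with $(\mu^2,\lambda'_j)$ in place of $(\mu,\lambda_j)$ in the fractions.
\end{proof}

We also check that the ROM is a good model, so that the difficulty cannot be attributed to a poor reduction.

\begin{prop}\label{prop:good}
The ROM satisfies Assumption \ref{ass:min}. Its $\mathcal{H}_\infty$ error is at most $2\sigma$, and at most three times that of any stable model of order $n$. For $K=0$ and $L=0$, Assumption \ref{ass:stab} holds and $\mathcal{T}\le\tau$.
\end{prop}
\begin{proof}
The FOM has $4N$ distinct poles $a_l$. The residues $c_l$ are $\mu$ at $\lambda_j$ and $\sigma\mu^2f_j$ at $\lambda'_j$, with conjugate residues at conjugate poles. The ROM retains $n$ of these poles, so it is minimal. Since $C=H$, Assumption \ref{ass:min} holds.

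A point of the unit circle is within $1/(4T)$ of at most one discarded pole. The $\mathcal{H}_\infty$ error is therefore at most
\begin{equation*}
\sigma\lVert f\rVert_\infty\big((1-\mu)^{-1}+8NT\mu^2\big)=(1+o(1))\sigma.
\end{equation*}
The Hankel matrix of the FOM is $U\Sigma U^\top$, where $U$ has the unit columns $(\sqrt{1-\lvert a_l\rvert^2}\,a_l^k)_{k\ge0}$ and $\Sigma=\operatorname{diag}(c_l/(1-\lvert a_l\rvert^2))$. The inner product of two different columns has modulus at most
\begin{equation*}
\sqrt{(1-\lvert a_l\rvert^2)(1-\lvert a_{l'}\rvert^2)}\,/\,\lvert a_l-a_{l'}\rvert.
\end{equation*}
This is $O(\sqrt\mu)$ for two poles at the same frequency and $O(\mu T)$ otherwise. Summing along rows, the Gram matrix is within $o(1)$ of $I$ in norm. All $4N$ Hankel singular values are thus at least $(1-o(1))\sigma/2$. A model of order $n<4N$ has a Hankel matrix of rank at most $n$, so its $\mathcal{H}_\infty$ error is at least this large.

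For zero gains, $A_\epsilon=\operatorname{diag}(A^f,A)$ has norm at most $1-\mu^2/2$. It remains to bound $\rho(A+BF)$. Comparison with the zero input gives $P\preceq(N/\mu)I$. Let $w$ be a unit eigenvector of $A+BF$ whose eigenvalue $\omega$ has $\lvert\omega\rvert\ge1-\mu/4$. Then $\lVert BFw\rVert_2=\lVert(\omega I-A)w\rVert_2\ge\mu/2$, so $\lvert Fw\rvert\ge1/(4\sqrt N)$. The closed-loop Lyapunov equation for $P$ gives $(1-\lvert\omega\rvert^2)N/\mu\ge\lvert Fw\rvert^2$. Hence every eigenvalue satisfies $1-\lvert\omega\rvert\ge\mu/(32N^2)\ge1/\tau$.
\end{proof}

\subsection{Hardness of Constraint Tightening}
\begin{thm}[Square-Root Gap]\label{thm:main}
Fix $\alpha\in(0,1/2)$. There is a randomized polynomial-time map from positive 1-in-3 SAT formulas to ROMPC problems with $m=o=1$ and $n^f=2n$, together with a horizon $\tau$ satisfying $\ln\tau\le n^\alpha$. With probability at least $0.99$, the conclusions of Proposition \ref{prop:good} hold, as do the following.
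\begin{enumerate}
\item If the formula is satisfiable, then for zero gains, $M=1$, $\gamma=\lVert A_\epsilon\rVert_2$, and any $\eta\le2^n$, the bounds of \cite{LP} satisfy
\begin{equation*}
\Delta^\tau_z\le n^{-1/2+\alpha},\qquad\Delta^\tau_u=0.
\end{equation*}
\item If it is unsatisfiable, then $\Delta^\star_z\ge2$ for zero gains. Moreover, $\max\{\Delta^\star_z,\Delta^\star_u\}\ge n^{-\alpha}$ for all stabilizing gains.
\end{enumerate}
\end{thm}
\begin{proof}
Use the plant \eqref{eq:plant}. The failure probability is at most $1/N+4/T$. Also $\ln\tau\le6\ln T\le n^\alpha$ by \eqref{eq:N}.

\emph{Satisfiable case.} Since $K=0$, we have $\Delta^\tau_u=0$. The only nonzero block of $B_\epsilon r$ is $2\mu^2\one\bar u$, in the position of $x'$. The objective of \eqref{eq:d2} is therefore $\pm\sigma\re f^\top x'_\tau$, where $x'$ is driven by $\bar u$ from $x'_0=0$. Proposition \ref{prop:freq} and \eqref{eq:norms} give $\lvert f^\top x\rvert\le3\sqrt p\,\nz{x}$. By Proposition \ref{prop:in},
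\begin{equation*}
\Delta^{(2)}\le15\sigma\sqrt p.
\end{equation*}
In \eqref{eq:d1} we have $\lVert\theta\rVert_2\le2\sqrt N$, $C_r=2\mu^2\sqrt N$, and $\gamma\le1-\mu^2/2$. Hence
\begin{equation*}
\Delta^{(1)}\le2\sqrt N\exp(-1/(2\mu))\,(2^n+4\sqrt N)\le\sigma.
\end{equation*}
The total is at most $320\kappa\sqrt{p/N}$, which is at most $n^{-1/2+\alpha}$ by \eqref{eq:N}.

\emph{Unsatisfiable case.} Let $c=\phi^*/(8\kappa\sqrt N)$. By Proposition \ref{prop:freq} and the choice of $f$,
\begin{equation*}
\nz{c}\le\tfrac12,\qquad\sigma\re f^\top c\ge\tfrac52(1-1/N).
\end{equation*}
By Proposition \ref{prop:out}, the periodic ROM trajectory with input $\bar u_k=\re\one^\top Z^{k+1}c$ is admissible.

Take any stabilizing gains. The bounded error response contains only the frequencies of this trajectory, so $u_k-\bar u_k=\re\one^\top Z^{k+1}b$ for some $b\in\mathbb{C}^N$. By \eqref{eq:real}, $\nz{b}\le\sqrt2\Delta_u^\star$. Apply Proposition \ref{prop:out} to $x-\bar x$ with coefficient $b$, and to $x'$ with coefficient $c+b$. Since $\sigma\lVert f\rVert_2\le40\kappa$ and $\sigma\lVert f\rVert_\infty\le1$,
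\begin{align*}
z_0-\bar z_0&\ge\sigma\re f^\top c-(1+40\kappa)\nz{b}\\
&\qquad-\tfrac4N(\nz{c}+2\nz{b})\\
&\ge2-42\kappa\nz{b}.
\end{align*}
It follows that
\begin{equation*}
\Delta_z^\star+60\kappa\,\Delta_u^\star\ge2.
\end{equation*}
For $K=0$ we have $\Delta_u^\star=0$. For general gains, the larger bound is at least $2/(1+60\kappa)\ge n^{-\alpha}$.
\end{proof}

\begin{cor}[No Efficient Substitute]\label{cor:main}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\alpha\in(0,1/2)$ and $c\ge0$. Consider problems with $m=o=1$ that satisfy Assumptions \ref{ass:min} and \ref{ass:stab}, given with $\tau$ in binary. No randomized polynomial-time algorithm returns on every such problem, with probability at least $2/3$, bounds $\Delta_z\ge\Delta_z^\star$ and $\Delta_u\ge\Delta_u^\star$ with
\begin{equation*}
\max\{\Delta_z,\Delta_u\}\le n^{1/2-\alpha}(\ln\tau)^c\max\{\Delta^\tau_z,\Delta^\tau_u\}.
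\end{equation*}
This remains true if the returned bounds may refer to stabilizing gains of the algorithm's own choice. It also remains true with $\mathcal{T}$ and $\Delta^\star$ in place of $\tau$ and $\Delta^\tau$ on the right.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} with $\alpha'=\alpha/(c+3)$ and zero gains. For a satisfiable formula the right side is at most $n^{-2\alpha'}$. The replacement can only decrease it, by Lemma \ref{lem:valid} and Proposition \ref{prop:good}. For an unsatisfiable formula the left side is at least $n^{-\alpha'}$, whatever the gains. The algorithm would thus decide satisfiability with probability at least $0.66$.
\end{proof}

\section{Attaining the Exponent}\label{sec:upper}
We now approximate $\Delta^\star$ without a horizon. A least-squares projection first replaces the constrained maximization by an $\ell_1$ norm, which is then estimated by sampling. Throughout, $q=m+o$. We identify a two-sided sequence $g_k$ with $g(\omega)=\sum_kg_k\omega^{-k}$ and write $g^\sim(\omega)=g(1/\omega)^\top$. The norm $\lVert g\rVert_1$ sums the absolute values of all entries of all $g_k$.

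\subsection{Projection Method}
Let $w_k=(\bar u_k,\bar z_k)$, and let $\mathcal{B}$ be the space of bounded two-sided sequences $w$ generated by the ROM. By observability, $r_k=\sum_{i=0}^{n-1}E_iw_{k+i}$ for rational matrices $E_i$. Define
\begin{align*}
h(\omega)&=\theta^\top(\omega I-A_\epsilon)^{-1}B_\epsilon\textstyle\sum_iE_i\omega^i,\\
\Psi(\omega)&=\begin{bmatrix}I\\H(\omega I-A)^{-1}B\end{bmatrix},\quad\Pi=\Psi(\Psi^\sim\Psi)^{-1}\Psi^\sim.
\end{align*}
These rational functions can be computed exactly in polynomial time. By \eqref{eq:star}, $\Delta^\star(\theta)$ is the supremum of the convolution $(h*w)_0$ over $w\in\mathcal{B}$ with $\lVert w\rVert_\infty\le1$.

\begin{prop}\label{prop:proj}
Under Assumptions \ref{ass:min} and \ref{ass:stab}, $g=h\Pi$ has no poles on the unit circle, and
\begin{equation*}
\Delta^\star(\theta)\le\lVert g\rVert_1\le O\big(\sqrt{qn\ln(n\mathcal{T})}\big)\,\Delta^\star(\theta).
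\end{equation*}
\end{prop}
\begin{proof}
Let $A_F=A+BF$ and $v_k=(I+B^\top PB)^{1/2}(\bar u_k-F\bar x_k)$. The map $\Theta$ from $v$ to $w$ is a stable system with state matrix $A_F$, and it maps the bounded sequences onto $\mathcal{B}$. The Riccati equation gives
\begin{equation*}
\lVert w_k\rVert_2^2+\bar x_{k+1}^\top P\bar x_{k+1}-\bar x_k^\top P\bar x_k=\lVert v_k\rVert_2^2,
\end{equation*}
so $\Theta^\sim\Theta=I$. Since $\Theta$ equals $\Psi$ times an invertible rational matrix, $\Pi=\Theta\Theta^\sim$. Thus $\Pi$ has no poles on the unit circle and is an orthogonal projection on $\ell_2$. It also maps bounded sequences into $\mathcal{B}$ and fixes every element of $\mathcal{B}$.

For $w\in\mathcal{B}$ we have $h*w=g*w$, which gives the first inequality. For the second, choose a sign sequence $w'$ with $(g*w')_0=\lVert g\rVert_1$. Then $w=\Pi*w'$ lies in $\mathcal{B}$, has $(h*w)_0=\lVert g\rVert_1$, and satisfies
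\begin{equation*}
\lVert w\rVert_\infty\le\sqrt q\,\textstyle\sum_k\lVert\Pi_k\rVert_2.
\end{equation*}
Since $\Pi_{-k}=\Pi_k^\top$ and $\lVert\Pi_0\rVert_2\le1$, it suffices to bound the sum over $k\ge1$.

For these $k$, $\Pi_k=\sum_{j\ge0}\Theta_{k+j}\Theta_j^\top$ has the form $C_FA_F^{k-1}Y$. The block Hankel matrix $(\Pi_{i+j-1})_{i,j\ge1}$ therefore has rank at most $n$. As a submatrix of a projection, it has norm at most $1$. Its squared Frobenius norm is then $\sum_kk\lVert\Pi_k\rVert_F^2\le n$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:head}
\textstyle\sum_{k=1}^J\lVert\Pi_k\rVert_2\le\sqrt{n(1+\ln J)}.
\end{equation}

For the tail, let $\rho=\rho(A_F)$, and let $b$ be the Blaschke product whose $n$ zeros are the eigenvalues of $A_F$. Then $b\Pi$ is analytic in the unit disc and has norm at most $1$ there. On the circle of radius $(1+\rho)/2$, each factor of $b$ has modulus at least $1/(2+\rho)\ge1/3$. Cauchy's estimate gives
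\begin{equation*}
\lVert\Pi_k\rVert_2\le3^n\big(1-1/(2\mathcal{T})\big)^k.
\end{equation*}
The terms beyond $J=\lceil2\mathcal{T}\ln(2\mathcal{T}3^n)\rceil$ thus sum to at most $1$. Inserting this $J$ in \eqref{eq:head} completes the proof.
\end{proof}

\subsection{Sampling Method}
\begin{prop}\label{prop:samp}
Let $g$ be a vector of rational functions with rational coefficients and no poles on the unit circle. In time polynomial in its bit length and $\ln(1/\delta)$, one can compute a number that lies in $[\lVert g\rVert_1,2\lVert g\rVert_1]$ with probability at least $1-\delta$.
\end{prop}
\begin{proof}
Treat each nonzero entry separately, written as a reduced quotient of integer polynomials. Write ``poly'' for a polynomial in the bit length. Distinct roots of an integer polynomial are at least $2^{-\mathrm{poly}}$ apart \cite{Mahler}, and roots can be approximated to polynomially many bits in polynomial time \cite{Pan}. Applied to the denominator times its reversal, the separation bound also keeps the poles $2^{-\mathrm{poly}}$ away from the unit circle.

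The partial fraction coefficients are then at most $2^{\mathrm{poly}}$, while $\lVert g\rVert_1\ge\max_{\lvert\omega\rvert=1}\lvert g(\omega)\rvert\ge2^{-\mathrm{poly}}$. So, for some $J=\mathrm{poly}$, the terms with $\lvert k\rvert\ge2^J-1$ contribute at most $\lVert g\rVert_1/10$. Each remaining term can be evaluated to polynomially many bits by repeated squaring.

Let $(c_k)_{k\ge0}$ be either $(g_k)$ or $(g_{-k-1})$. Its Hankel matrix $(c_{i+j})_{i,j\ge0}$ has norm at most $\lVert c\rVert_1$ and rank at most some $\nu=\mathrm{poly}$. The sum along an antidiagonal is bounded in modulus by the nuclear norm, so
\begin{equation*}
(k+1)\lvert c_k\rvert\le\nu\lVert c\rVert_1.
\end{equation*}
Draw $i$ uniformly from $\{0,\dots,J-1\}$, and then the integer $k+1$ uniformly from $[2^i,2^{i+1})$. The variable $J2^i\lvert c_k\rvert$ lies in $[0,J\nu\lVert c\rVert_1]$, and its mean is the truncated $\ell_1$ norm. By Hoeffding's inequality, polynomially many samples estimate all these means to within $\lVert c\rVert_1/10$ with the required confidence. Including truncation and rounding, the total relative error is below $1/3$. Return $3/2$ times the estimate.
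\end{proof}

\begin{thm}[Matching Upper Bound]\label{thm:upper}
For the problems of Section \ref{sec:prob} under Assumptions \ref{ass:min} and \ref{ass:stab}, a randomized algorithm running in time polynomial in the bit length and $\ln(1/\delta)$ returns, with probability at least $1-\delta$, a number $\Delta$ with
\begin{equation*}
\Delta^\star(\theta)\le\Delta\le O\big(\sqrt{(m+o)\,n\ln(n\mathcal{T})}\big)\,\Delta^\star(\theta).
\end{equation*}
The implied constant is absolute.
\end{thm}
\begin{proof}
Apply Proposition \ref{prop:samp} to the function $g$ of Proposition \ref{prop:proj}.
\end{proof}

\section{Discussion}\label{sec:disc}
Fix $m$ and $o$, and consider polynomial-time guarantees for $\Delta^\star$ of the form $O(n^a\,\mathrm{polylog}\,\mathcal{T})$. By Corollary \ref{cor:main} and Theorem \ref{thm:upper}, the infimum of the attainable exponents $a$ is exactly $1/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

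\subsection{Source of the Difficulty}
Suppose $A$ is stable and the output constraint is dropped from \eqref{eq:star}. The worst-case error is then the $\ell_1$ norm of an impulse response, which Proposition \ref{prop:samp} approximates within a factor two at any damping level. Slow modes alone therefore cause no barrier. The barrier appears when the bound also uses the fact that the planned output is constrained, as the linear program of \cite{LP} does.

The corollary applies to every polynomial-time procedure that yields a valid \textit{a priori} bound. This includes ellipsoidal, sum-of-squares, and filtered peak-to-peak certificates, whenever they are found in polynomial time. Under the complexity assumption, any such procedure using the given gains returns an empty tightened set on infinitely many problems where \cite{LP} keeps almost the entire constraint range.

\subsection{Scope}
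The result is a worst-case statement. The plants \eqref{eq:plant} have superpolynomial settling times. This cannot be avoided, because \eqref{eq:d2} is solvable in polynomial time when $\tau$ is polynomial. We exclude running times polylogarithmic in $\tau$, but not improvements such as $\sqrt\tau$.

The theorems concern bounds that hold for all admissible plans. They do not limit bounds evaluated along one particular plan, as in \cite{Loehning,KSZ,Pabon}. Theorem \ref{thm:upper} addresses the steady-state error, so an implementation would still need an allowance for the startup transient.

\section{Conclusion}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the long linear programs of \cite{LP} cannot be replaced by a polynomial-time computation without losing almost a factor $\sqrt n$ in the worst case. This is so even for a scalar plant with normal dynamics and a nearly optimal reduced model. For box constraints and a fixed number of inputs and outputs, a least-squares projection attains this factor for the steady-state error, up to logarithms.

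{\em Future Work:} It remains open whether the factor $\sqrt{\ln\mathcal{T}}$ in Theorem \ref{thm:upper} is necessary, and whether the reduction can be made deterministic. It would also be useful to know the least power of $\tau$ needed for a constant-factor bound.

\end{document}
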